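# Sharp Complexity of the Damped Three-Term Hestenes–Stiefel Method on Convex Quadratics after One Inexact Line Search

Claude

*Autonomous unpublished manuscript*

Baluch, Salleh, and Alhawarat add a term $\mu|g_k^Td_{k-1}|$, with $\mu>1$, to the denominator of the three-term Hestenes–Stiefel method. We determine how much this term can achieve on strictly convex quadratics of condition number at most $\kappa$ when all line searches but one are exact. The remaining step is $1+\delta$ times the exact step, for a fixed nonzero $\delta\in(-1/2,1)$. We count iterations per digit in the limit of high accuracy, in exact arithmetic and in the worst case over all dimensions. For a short first step, the order is $\kappa$, $\kappa^{3/4}$, or $\kappa^{1/2}$ according as $0\le\mu<1$, $\mu=1$, or $\mu>1$. If the short step may occur at any iteration, the orders are $\kappa$, $\kappa^{7/8}$, and $\kappa^{5/6}$. For a long step the order is $\kappa$ for every fixed $\mu\ge0$. Each order is established by matching upper and lower bounds.

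## 1. Introduction

Conjugate gradient (CG) methods minimize a smooth function $f:\mathbb R^n\to\mathbb R$ by the iteration

$$x_{k+1}=x_k+\alpha_kd_k. \tag{1}$$

Write $g_k=\nabla f(x_k)$ and $y_{k-1}=g_k-g_{k-1}$. A widely used family of three-term directions is

$$d_0=-g_0,\qquad d_k=-g_k+\frac{g_k^Ty_{k-1}}{D_k}\,d_{k-1}-\frac{g_k^Td_{k-1}}{D_k}\,y_{k-1}. \tag{2}$$

Every nonzero denominator gives $g_k^Td_k=-\|g_k\|^2$. Zhang et al. introduced the three-term Polak–Ribière–Polyak method (TTPRP), with $D_k=\|g_{k-1}\|^2$ [1], and the three-term Hestenes–Stiefel method (TTHS), with $D_k=d_{k-1}^Ty_{k-1}$ [2]. Baluch et al. [3], using an idea of Wei et al. [4], proposed the BZA method:

$$D_k=d_{k-1}^Ty_{k-1}+\mu|g_k^Td_{k-1}|,\qquad \mu>1. \tag{3}$$

They study its convergence under Wolfe line searches and report good numerical results, but give no rate.

On a strictly convex quadratic with exact line searches, all these methods are the linear CG method [5], which needs $O(\sqrt\kappa)$ iterations per digit. The denominator therefore matters only after an inexact search. Crowder and Wolfe [6] showed that a wrong initial direction can destroy finite termination. Powell [7] proved that such a run either terminates or converges only linearly. Knyazev and Lashuk [8] showed that changing the preconditioner at every step can reduce CG to the steepest descent rate. Das Gupta et al. [9] obtained worst-case bounds with exact searches on general smooth strongly convex functions. These results do not distinguish the denominators in (2), and we know of no earlier sharp comparison of them.

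In this paper, one step is $1+\delta$ times the exact step and all others are exact. For fixed $\mu\ge0$ and fixed nonzero $\delta\in(-1/2,1)$, we prove that the worst-case number of iterations per digit of (2)–(3) on quadratics, in the sense of Definition 1, has the following order.

| Inexact step | At the first iteration | At an arbitrary iteration |
|---|---|---|
| Short, $\mu>1$ | $\kappa^{1/2}$ | $\kappa^{5/6}$ |
| Short, $\mu=1$ | $\kappa^{3/4}$ | $\kappa^{7/8}$ |
| Short, $\mu<1$ | $\kappa$ | $\kappa$ |
| Long, any $\mu$ | $\kappa$ | $\kappa$ |

Thus the condition $\mu>1$ of [3] is an exact threshold in this model. No further fixed increase of $\mu$ improves the order.

Two ideas in the proofs have precedents. Comparing a perturbed run with exact CG on another tridiagonal matrix is due to Greenbaum [10]. The conserved determinant that we use is analogous to the integrals of the discrete Neumann system; see Moser and Veselov [11].

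Section 2 states the algorithm and computes the effect of the inexact step. Section 3.1 bounds the subsequent rate in terms of a single number, Section 3.2 finds the worst case of that number, and Section 3.3 discusses the consequences. Section 4 concludes.

## 2. Motivation and Formulas

Since $d_{k-1}^Ty_{k-1}=\|g_{k-1}\|^2+g_k^Td_{k-1}$, the denominators above can be treated together as

$$D_k=\|g_{k-1}\|^2-\lambda\,g_k^Td_{k-1}. \tag{4}$$

TTHS has $\lambda=-1$ and TTPRP has $\lambda=0$. Formula (3) has

$$\lambda=\mu-1\ \text{ after a short step},\qquad \lambda=-\mu-1\ \text{ after a long step}. \tag{5}$$

**Algorithm A.**

*Step 0.* Choose $x_0$, real numbers $\delta,\lambda$, and an integer $j\ge0$. Set $k=0$.

*Step 1.* If $g_k=0$, stop, and regard all later iterates as equal to $x_k$.

*Step 2.* Compute $d_k$ from (2) and (4).

*Step 3.* Let $\alpha_k$ be the exact step if $k\ne j$, and $1+\delta$ times the exact step if $k=j$.

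*Step 4.* Compute $x_{k+1}$ from (1), increase $k$ by one, and return to Step 1.

*Assumptions*

(A1) The function $f$ is quadratic, and its Hessian $A$ has spectrum in $[1,\kappa]$, where $\kappa\ge2$.

(A2) We have $0<|\delta|<1$, $D:=1-\lambda\delta>0$, and $D+\delta>0$.

For (3), Assumption (A2) holds whenever $\mu\ge0$ and $0\neq\delta\in(-1/2,1)$. Put

$$w_k=\|g_k\|^2,\qquad F_k=f(x_k)-\min f=\tfrac12g_k^TA^{-1}g_k.$$

The sequence $F_k$ is nonincreasing because $|\delta|<1$.

Up to $x_j$ and $d_j$, the run is linear CG. Suppose that $g_j\ne0$, and scale the initial error so that $\|g_j\|=1$. Write

$$\begin{gathered}g=g_j,\quad d=d_j,\quad e=d+g,\quad h=d^TAd,\\ g^*=g+Ad/h,\quad r=\|g^*\|,\quad d^*=-g^*+r^2d.\end{gathered}$$

Here $g^*$ and $d^*$ are the gradient and direction that an exact step would produce. The vectors $e,g,g^*$ are mutually orthogonal, and $e,d,d^*$ are mutually conjugate. Define $t,u,s$ by

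$$t=\|e\|,\qquad e^TAe=uh,\qquad d^{*T}Ad^*=sr^2h,$$

with $s=1$ if $r=0$. If $j=0$, then $t=u=0$. The Rayleigh quotients of $e,g,g^*,d^*$ give, respectively,

$$t^2\le uh,\qquad (1+u)h\le\kappa,\qquad hr^2\le\kappa,\qquad r^2(1+t^2)\le sh. \tag{6}$$

Moreover, $-d/\|d\|^2$ is a convex combination of $g_0,\dots,g_j$. It is therefore the gradient at a point of the affine Krylov space on which $x_j$ minimizes $f$. Hence

$$2F_j\le 1/(1+t^2). \tag{7}$$

Introduce the positive constants

$$\omega=1+\delta,\qquad \nu=\omega/D,\qquad \bar\nu=1+\nu,\qquad p=\omega+\nu\delta=\nu(D+\delta),$$

and the quantities

$$G=\nu\lambda r^2-1,\qquad \sigma=G+sp,\qquad P=\nu\omega r^2-\delta,\qquad \chi=P+\delta\bar\nu.$$

Let $\hat g=g_{j+1}$, $\hat d=d_{j+1}$, and $\hat w=w_{j+1}$. Substitution in (2) gives

$$\begin{aligned}\hat g&=\omega g^*-\delta g,\qquad \hat w=\delta^2+\omega^2r^2=pr^2-\delta^2G,\\ \hat d&=-pg^*-Pg+\chi e=pd^*+\delta Gd+\delta\bar\nu e,\\ \|\hat d\|^2&=(1+\nu^2r^2)\hat w+\chi^2t^2.\end{aligned} \tag{8}$$

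The next step is $\alpha_{j+1}=a/h$, where $a=\hat w/H$ and

$$H=\hat d^TA\hat d/h=sp^2r^2+\delta^2G^2+\delta^2\bar\nu^2u=-G\hat w+\sigma pr^2+\delta^2\bar\nu^2u. \tag{9}$$

Let $g^+=g_{j+2}=\hat g+(a/h)A\hat d$. Conjugacy gives $g^{*T}g^+=r^2\gamma_*$, $g^Tg^+=\gamma_0$, and $e^Tg^+=\delta\bar\nu au$, where

$$\begin{aligned}\gamma_*&=\omega+a(\delta G-sp)=\delta\,(P\sigma+\omega\delta\bar\nu^2u)/H,\\ \gamma_0&=\delta(\bar\nu au-1-aG)=\delta\,\big(\bar\nu u(\hat w-\delta^2\bar\nu)-\sigma pr^2\big)/H.\end{aligned} \tag{10}$$

Since $\omega P+\delta p=\nu\hat w$, it follows that

$$\hat g^Tg^+=\delta\nu a\,(\sigma r^2+\delta\bar\nu u). \tag{11}$$

The exact search condition $\hat d^Tg^+=0$ reads

$$\delta\bar\nu\chi au=pr^2\gamma_*+P\gamma_0. \tag{12}$$

If $j=0$, the projection $\bar g$ of $g^+$ onto $\operatorname{span}\{g,g^*\}$ satisfies

$$\|\bar g\|=|\delta\sigma|\,r\,\|\hat d\|/H. \tag{13}$$

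The difficult problems turn out to be those for which $g^+$ is unusually small. Formula (13) shows why the sign of $\lambda$ matters: for $\lambda>0$, the number $\sigma$ cannot vanish when $r$ is large.

## 3. Results and Discussion

**Definition 1.** Let $N(\varepsilon)$ be the least $k$ such that $F_k\le\varepsilon F_0$ for every dimension, every problem satisfying (A1), every $x_0$, and every $j$. Define $N_0(\varepsilon)$ in the same way with $j=0$. Either function *has order* $K$ if it is

- at most $CK\ln(2/\varepsilon)$ for all $\varepsilon\in(0,1)$, and
- at least $cK\ln(1/\varepsilon)$ for all sufficiently small $\varepsilon$.

The positive constants $c,C$ are independent of $\kappa$. How small $\varepsilon$ must be may depend on $\kappa,\delta,\lambda$.

Put $q(x)=(\sqrt x-1)/(\sqrt x+1)$. For $x\ge2$, the number $\ln(1/q(x))$ is within absolute constant factors of $x^{-1/2}$. We use two classical facts.

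**(F1)** With condition number at most $x$, linear CG satisfies $F_k\le4q(x)^{2k}F_0$ [12, Chapter 5].

**(F2)** Let $0<z_0<\dots<z_N=\kappa$ be the extremal points of the Chebyshev polynomial of degree $N$ on $[z_0,\kappa]$. Every polynomial $\varphi$ of degree at most $N$ with $\varphi(0)=1$ satisfies $\max_i|\varphi(z_i)|\ge q(\kappa/z_0)^N$ [13].

### 3.1. Convergence Properties after the Inexact Search

Put $l=j+2$. For $k\ge l$, formula (2) becomes $d_k=-g_k+\beta_kd_{k-1}$, with

$$\beta_k=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}}=\frac{g_k^Ty_{k-1}}{w_{k-1}}.$$

Thus $d_k^TAd_{k-1}=0$, and $g_{k+1}$ is orthogonal to both $d_k$ and $d_{k-1}$, hence to $g_k$. Consequently, for $k\ge l$,

$$\beta_{k+1}=\frac{w_{k+1}}{w_k},\qquad \frac1{\alpha_k}+\frac{\beta_k^2w_{k-1}}{\alpha_{k-1}w_k}=\frac{g_k^TAg_k}{w_k}\le\kappa. \tag{14}$$

In particular, $F_k-F_{k+1}=\alpha_kw_k/2\ge F_k/\kappa$. This also holds for $k<j$, so

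$$F_k\le(1-1/\kappa)^{k-2}F_0. \tag{15}$$

With $m=\beta_ld_{l-1}$, define

$$\Lambda=\frac{\|m\|^2\;g_l^TA^{-1}g_l}{w_l^2}, \tag{16}$$

and set $\Lambda=0$ if $g_l=0$.

For $0<z<\lambda_{\min}(A)$, let $B=z(A-zI)^{-1}$ and

$$\begin{gathered}X_k=g_k^TBg_k,\qquad Y_k=d_k^T(I+B)d_k,\\ Z_k=g_k^TBd_k-w_k/2,\qquad Z_k'=g_{k+1}^TBd_k-w_k/2,\\ R_k=\begin{pmatrix}X_k&Z_k\\Z_k&Y_k\end{pmatrix},\qquad R_k'=\begin{pmatrix}X_{k+1}&Z_k'\\Z_k'&Y_k\end{pmatrix}.\end{gathered}$$

**Lemma 2.** *Let $k\ge l$ and $g_k\ne0$. Then $R_k'=U_kR_kU_k^T$ and, if $g_{k+1}\ne0$, $R_{k+1}=V_kR_k'V_k^T$, where*

$$U_k=\begin{pmatrix}1&\alpha_kz\\0&1\end{pmatrix},\qquad V_k=\begin{pmatrix}1&0\\-1&\beta_{k+1}\end{pmatrix}.$$

*Furthermore, with $W=w_l/2-g_l^TBm$,*

$$Z_l=-X_l-W,\qquad \det R_l=X_l\,m^T(I+B)m-W^2. \tag{17}$$

*Proof.* The identity $BA=z(I+B)$ gives $Z_k'=Z_k+\alpha_kzY_k$. Since $g_k^Td_k=-w_k$ and $g_{k+1}^Td_k=0$, it also gives

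$$X_{k+1}-X_k=\alpha_kz\,(g_k+g_{k+1})^T(I+B)d_k=\alpha_kz\,(Z_k+Z_k').$$

This proves the first relation. Expanding $d_{k+1}$ and using $w_{k+1}=\beta_{k+1}w_k$, we find

$$Z_{k+1}=-X_{k+1}+\beta_{k+1}Z_k',\qquad Y_{k+1}=X_{k+1}-2\beta_{k+1}Z_k'+\beta_{k+1}^2Y_k,$$

which is the second. Finally, $d_l=-g_l+m$ with $m\perp g_l$. Hence $Z_l=-X_l-W$ and $Y_l=X_l+2W+m^T(I+B)m$, which gives (17). □

The sign of $\det R_k$ is therefore conserved. A negative sign yields an upper bound, and a positive sign yields a lower bound.

**Lemma 3.** *Under (A1) and (A2), every run satisfies*

$$F_k\le16\,q\big(100\kappa(1+\Lambda)\big)^{2(k-2)}F_0\qquad(k\ge2).$$

*Proof.* By (F1), we may assume that $g_l\ne0$. Let $0<z\le z_*:=1/(50(1+\Lambda))$. Then $B\preceq2zA^{-1}\preceq I$, so $X_l\|m\|^2\le w_l^2/25$. It follows that

$$W\ge0.3\,w_l,\qquad X_l\,m^T(I+B)m\le0.08\,w_l^2.$$

Thus $\det R_l<0$. As long as $g_k\neq0$, Lemma 2 shows that $\vartheta_k=\sqrt{-\det R_k}$ is positive, and that $\vartheta_k=\beta_k\vartheta_{k-1}$ for $k>l$.

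We have $Z_k^2=\vartheta_k^2+X_kY_k$ and $Z_k'^2=\vartheta_k^2+X_{k+1}Y_k$. Hence $Z_k$ and $Z_k'$ do not vanish on $(0,z_*]$. Both tend to $-w_k/2$ as $z\to0$, so both are negative. At $z=z_*$, define

$$\tau_k=\frac{Y_k}{\vartheta_k-Z_k}=\frac{-Z_k-\vartheta_k}{X_k},\qquad \pi_k=1-\alpha_kz_*\tau_k=\frac{\vartheta_k-Z_k'}{\vartheta_k-Z_k}>0.$$

By (17), $\tau_l\ge1$. If $g_{k+1}\ne0$, then $\tau_k/\pi_k=(-Z_k'-\vartheta_k)/X_{k+1}$, and therefore

$$\tau_{k+1}=1+\beta_{k+1}\tau_k/\pi_k. \tag{18}$$

Take $N>l$ with $g_{N-1}\ne0$. Let $\mathbf e_l,\dots,\mathbf e_{N-1}$ be an orthonormal basis of $\mathbb R^{N-l}$, let $\mathbf e_N=0$, and write $[v]=vv^T$. Define

$$T=\sum_{k=l}^{N-1}\alpha_k^{-1}\big[\mathbf e_k-\sqrt{\beta_{k+1}}\,\mathbf e_{k+1}\big].$$

Comparing entries by means of (18) gives

$$T-z_*I=z_*(\tau_l-1)[\mathbf e_l]+\sum_{k=l}^{N-1}\frac{\big[\pi_k\mathbf e_k-\sqrt{\beta_{k+1}}\,\mathbf e_{k+1}\big]}{\alpha_k\pi_k}\succeq0.$$

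A positive semidefinite tridiagonal matrix is bounded above by twice its diagonal. So (14) gives $T\preceq2\kappa I$.

Apply linear CG to $T$ with initial gradient $\sqrt{w_l}\,\mathbf e_l$. Its gradients are $\sqrt{w_k}\,\mathbf e_k$, its directions are $-w_k\sum_{i=l}^k\mathbf e_i/\sqrt{w_i}$, and its steps are $\alpha_k$. Its decreases are thus $\alpha_kw_k/2=F_k-F_{k+1}$. By (F1),

$$F_k-F_N\le4q(2\kappa/z_*)^{2(k-l)}(F_l-F_N)\qquad(l\le k\le N).$$

Take $N$ to be the termination index if there is one. Otherwise let $N\to\infty$ and use (15). Applying (F1) to the first $j$ steps completes the proof. □

**Lemma 4.** *Fix $j,\delta,\lambda$ satisfying (A2). Suppose that some problem with spectrum in $[2,\kappa]$ has a run with $\Lambda>2$. Then there is $c'>0$ such that, for every large $N$, some problem satisfying (A1) has a run with the same $j,\delta,\lambda$ and*

$$F_N\ge c'N^{-4}\,q(\kappa\Lambda/2)^{2N}F_0.$$

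*Without this hypothesis, the conclusion holds with $q(\kappa)$ in place of $q(\kappa\Lambda/2)$.*

*Proof.* In any run, $g_k=\varphi_k(A)g_0$ and $d_k=\psi_k(A)g_0$, where the recurrences define polynomials of degree at most $k$ and $\varphi_k(0)=1$. The last assertion follows from (F2) with $z_0=1$: take $A=\operatorname{diag}(z_i)$ and equal entries in $g_0$.

For the main assertion, first consider the given problem and $z\in[2/\Lambda,1]$. Here $zA^{-1}\preceq B\preceq I$, so $\zeta:=\sqrt{X_l}\,\|m\|/w_l\ge\sqrt2$. By (17) and the Cauchy–Schwarz inequality,

$$\det R_l\ge w_l^2(\zeta^2-\zeta-1/4)>0.$$

Thus $R_l(z)$ is uniformly positive definite on this interval.

Take the points of (F2) with $z_0=2/\Lambda$. Adjoin each $z_i\ge1$ as a new eigenvalue, with initial gradient component $N^{-2}$. The polynomials $\varphi_l,\psi_l$ depend continuously on finitely many moments $g_0^TA^ig_0$. They therefore converge to those of the given problem as $N\to\infty$.

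Distinct points $z_i$ are at least a constant times $N^{-2}$ apart. So at each $z_i<1$, the enlarged problem has $\|B\|=O(N^2)$, and the new coordinates contribute $O(N\cdot N^{-4}\cdot N^2)=o(1)$ to $R_l(z_i)$. Hence these matrices remain uniformly positive definite. By Lemma 2, $X_k>0$ for all $k\ge l$, so the enlarged run does not terminate.

For $z_i<1$, put $v_k=(\varphi_k(z_i),\psi_k(z_i))^T$. Then $v_{k+1}=V_kU_kv_k$ for $k\ge l$. By Lemma 2, $v_k^TR_k^{-1}v_k$ does not depend on $k$, and it is bounded uniformly in $i$ and $N$. Therefore

$$\varphi_N(z_i)^2\le X_N\,v_N^TR_N^{-1}v_N=O(N^2)\,w_N.$$

For $z_i\ge1$, we have $\varphi_N(z_i)^2\le N^4w_N$ directly. Now apply (F2), together with $F_N\ge w_N/(2\kappa)$ and the boundedness of $F_0$. □

The proof shows what the inexact step does. It forces the residual polynomial to be small on $[2/\Lambda,1)$, although this interval contains no eigenvalue.

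### 3.2. Worst-Case Complexity

It remains to find how large $\Lambda$ can be. Assume that $g^+\ne0$, and put

$$S=\frac{\|\hat d\|}{\|\hat g\|},\qquad \eta=\frac{\|g^+\|}{\|\hat g\|},\qquad J=\frac{\sqrt{2F_l}\,\|\hat d\|}{\hat w}.$$

Since $\beta_l=(\|g^+\|^2-\hat g^Tg^+)/\hat w$, we have

$$\sqrt\Lambda=J\left|1-\frac{\hat g^Tg^+}{\|g^+\|^2}\right|. \tag{19}$$

**Lemma 5.** *Under (A1) and (A2), $\sqrt\Lambda\le C(1+\min\{S,1/\eta\})$, where $C$ depends only on $\delta$ and $\lambda$. If $j=0$, one can take $C=\sqrt{1+D^{-2}}$.*

*Proof.* By (19), $\sqrt\Lambda\le J+J/\eta$. The inequality $2F_l\le\|g^+\|^2$ gives $J/\eta\le S$. By (7), $2F_l\le\min\{\hat w,1/(1+t^2)\}$, so (8) gives

$$J^2\le1+D^{-2}+\chi^2/\hat w^2.$$

The last term is bounded in $r$ for fixed $\delta,\lambda$, and it is absent if $t=0$. □

The next lemma supplies the examples.

**Lemma 6.** *Assume (A2), and let $r,s>0$. Let either $j=0$ and $t=u=0$, or $j=1$, $t\ge1$, and $0<u\le1$. Suppose that*

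$$0<\xi\le\tfrac12(1+r^{-2}+t^2)^{-1/2}. \tag{20}$$

*Reading $t^2/u$ as zero if $j=0$, put*

$$h=4\left(\frac{t^2}u+1+t^2+\frac{1+r^2(1+t^2)}s\right),\qquad \bar\kappa=3+2h(3+r^2+s).$$

*Then these values of $r,s,t,u,h$ occur in a problem of dimension $j+3$ with spectrum in $[2,\bar\kappa]$. In this problem,*

$$\|g^+\|^2=r^2\gamma_*^2+\gamma_0^2+(\delta\bar\nu au/t)^2+(aps\xi)^2, \tag{21}$$

*where the third term is omitted if $j=0$. If, for positive numbers $c_1,C_1$,*

$$\|g^+\|\le C_1\xi,\qquad |\hat g^Tg^+|\ge c_1\xi\|\hat g\|,\qquad \xi\le\frac{c_1\|\hat g\|}{2C_1^2}, \tag{22}$$

*then $\Lambda\ge c_1^2S^2/(12C_1^4)$.*

*Proof.* Take orthonormal vectors $v_0,\dots,v_3$, omitting $v_0$ if $j=0$. On the orthogonal complement of $v_3$, define

$$\bar A=h\big(u[v_1-v_0/t]+[v_1-rv_2]+s[v_2]\big),$$

without the first term if $j=0$. With $b=sh\xi/r$, let

$$A=\bar A-b(v_2v_3^T+v_3v_2^T)+\left(3+\frac{b^2}{sh}\right)[v_3].$$

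Start from $g_0=v_1$ if $j=0$, and from $g_0=v_0/t$ if $j=1$. Direct substitution gives $g=v_1$, $e=-tv_0$, $g^*=rv_2$, and the prescribed values of $u,h,s$.

The vectors $e$ (if nonzero), $d$, and $d^*$ form a conjugate basis for $\bar A$. Summing their reciprocal Rayleigh quotients gives $\operatorname{tr}\bar A^{-1}=1/4$. Hence $\bar A\succeq4I$, and so

$$(\bar A-2I)^{-1}\preceq\bar A^{-1}+4\bar A^{-2}.$$

Also $\bar A^{-1}v_2=-d^*/(shr)$. This gives $v_2^T\bar A^{-1}v_2=1/(sh)$ and, by (20),

$$b^2\|\bar A^{-1}v_2\|^2=\xi^2(1+r^{-2}+t^2)\le1/4.$$

The Schur complement of $\bar A-2I$ in $A-2I$ is therefore nonnegative, so $A\succeq2I$. Since $b^2/(sh)\le sh/4$, we also have $\operatorname{tr}A\le\bar\kappa$.

Next, $v_3^Tg^+=(a/h)bpr=aps\xi$, which proves (21). The minimizer of $f$ on $x_0+v_3^\perp$ has gradient $g^*+Ad^*/(sh)=\xi v_3$, and $v_3^TA^{-1}v_3=1/3$. Since $x_l$ lies in this affine space, $2F_l\ge\xi^2/3$. Finally, (22) gives

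$$\frac{|\hat g^Tg^+|}{\|g^+\|^2}\ge\frac{c_1\|\hat g\|}{C_1^2\xi}\ge2,$$

and the bound on $\Lambda$ follows from (19). □

For the first iteration, the result is uniform across the threshold $\lambda=0$. Let $\Gamma(\kappa)$ be the positive root of $x^2/\kappa+\lambda x=1$:

$$\Gamma(\kappa)=\frac2{\lambda+\sqrt{\lambda^2+4/\kappa}}=\frac\kappa2\left(\sqrt{\lambda^2+4/\kappa}-\lambda\right). \tag{23}$$

The function $\Gamma(\kappa)$ is increasing and $\Gamma(\kappa)/\kappa$ is decreasing. So multiplying $\kappa$ by a constant changes $\Gamma$ by at most a constant factor. Below, $\lesssim$, $\gtrsim$, and $\asymp$ hide constants with the dependence stated in each theorem.

**Theorem 7.** *Assume (A1) and (A2). Suppose that $|\lambda|\le M$ and $\min\{1+\delta,D,D+\delta\}\ge1/M$. Then $N_0$ has order*

$$\min\left\{\kappa,\ \sqrt{\kappa\big(\Gamma(\kappa)+\delta^{-2}\big)}\right\}, \tag{24}$$

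*with constants depending only on $M$. In particular, for fixed $\delta$ and $\lambda$, the order is $\kappa$ if $\lambda<0$, $\kappa^{3/4}$ if $\lambda=0$, and $\kappa^{1/2}$ if $\lambda>0$.*

*Proof.* Here $\omega,\nu,p\asymp1$ and $S^2=1+\nu^2r^2$.

*Part 1: the upper bound.* By (15) and Lemma 3, it suffices to show that $\Lambda\lesssim\Gamma(\kappa)+\delta^{-2}$. If $r\le1$, Lemma 5 gives $\Lambda\lesssim1$. Let $r>1$. Then (9) gives $H\lesssim r^2(|G|+sp)$.

If $|\sigma|\ge(|G|+sp)/3$, formula (13) yields

$$\eta\ge|\delta\sigma|\,\nu r^2/H\gtrsim|\delta|,$$

so $\Lambda\lesssim\delta^{-2}$.

Otherwise $G<0$ and $sp<2|G|$. By (6), $r^4\le\kappa s$. Thus $x=\nu r^2$ satisfies

$$\frac{px^2}{2\nu^2\kappa}+\lambda x<1.$$

Consequently $x<\Gamma(2\nu^2\kappa/p)\lesssim\Gamma(\kappa)$, and Lemma 5 gives $\Lambda\lesssim1+\Gamma(\kappa)$.

*Part 2: the lower bound.* We apply Lemma 6 twice, with $j=0$, $r\gtrsim1$, $\sigma>0$, and $\xi=|\delta|a\sigma r$. By (11) and (13),

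$$\|\bar g\|\asymp\xi,\qquad |\hat g^Tg^+|=\nu r\xi\asymp\xi\|\hat g\|.$$

So (20) and (22) hold, and $\Lambda\gtrsim r^2$, provided that $aps\lesssim1$ and $\xi$ is below a small constant. Let $c>0$ be sufficiently small in terms of $M$.

First, let $x=\Gamma(c\kappa)$ and suppose that $x\ge1$. Choose $\nu r^2=x$, so that $-G=x^2/(c\kappa)$. Take $s=(\sigma-G)/p$ with $\sigma\downarrow0$. By (9), $a\to-1/G$. Hence $aps\to1$ and $\xi\to0$. Since $s\lesssim r^2$, we have $\bar\kappa\lesssim r^4/s\lesssim c\kappa$. This gives a problem with spectrum in $[2,\kappa]$ and $\Lambda\gtrsim\Gamma(\kappa)$. If $x<1$, then $\Gamma(\kappa)\lesssim1$ and no example is needed.

Second, let $r=c\min\{\sqrt\kappa,1/|\delta|\}$ and suppose that $r\ge1$. Take $s=(2+\nu|\lambda|)r^2/p$. Then

$$\sigma\asymp r^2,\quad a\asymp r^{-2},\quad aps\asymp1,\quad \xi\asymp|\delta|r\le c,\quad \bar\kappa\asymp r^2\le c^2\kappa.$$

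This gives a problem with spectrum in $[2,\kappa]$ and $\Lambda\gtrsim\min\{\kappa,\delta^{-2}\}$. If $r<1$, this minimum is bounded and again no example is needed.

Lemma 4 now proves (24). The special cases follow from (23), since $\Gamma(\kappa)\asymp\kappa$, $\sqrt\kappa$, or $1$ for fixed negative, zero, or positive $\lambda$. □

**Theorem 8.** *Assume (A1) and (A2). With constants depending only on $\delta$ and $\lambda$, the function $N$ has order*

$$\kappa\ \text{ if }\lambda<0,\qquad \kappa^{7/8}\ \text{ if }\lambda=0,\qquad \kappa^{5/6}\ \text{ if }\lambda>0.$$

*For $\lambda\ge0$, the lower bounds already hold with $j=1$.*

*Proof.* The case $\lambda<0$ follows from Theorem 7 and (15). Let $\lambda\ge0$.

*Part 1: the upper bounds.* Fix $r_0\ge1$ such that $P\asymp\chi\asymp r^2$ for $r>r_0$. If $\lambda>0$, also require that $G>0$ for $r>r_0$. By Lemma 5, we may assume that $\eta$ is below any fixed positive constant, since otherwise $\Lambda\lesssim1$.

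Suppose that $r\le r_0$. Then $r|\gamma_*|+|\gamma_0|\lesssim\eta$. By (10), $a(\bar\nu u-G)\ge1/2$, so $a\gtrsim1/(1+u)$. Equation (12) now gives

$$|\chi|\,\frac u{1+u}\lesssim\eta.$$

By (6), $t^2\le\kappa u/(1+u)$. Since $\chi$ is bounded,

$$S^2\lesssim1+\chi^2t^2\lesssim1+\kappa\eta.$$

Lemma 5 yields $\Lambda\lesssim1+\min\{\kappa\eta,\eta^{-2}\}\lesssim\kappa^{2/3}$.

Suppose that $r>r_0$. Then $|\gamma_*|\lesssim\eta$ and $|\gamma_0|\lesssim\eta r$, so (12) gives $au\lesssim\eta r$. Substituting the first expression for $\gamma_0$ in (12), we obtain

$$\delta P(1+aG)=pr^2\gamma_*-\delta^2\bar\nu^2au.$$

Hence $|1+aG|\lesssim\eta$. For small $\eta$ this is impossible if $\lambda>0$.

If $\lambda=0$, then $G=-1$ and $a=1+O(\eta)$. The first expression for $\gamma_*$ gives $s\lesssim1$, and we also have $u\lesssim\eta r$. By (6) and (8),

$$S^2\asymp r^2(1+t^2)\lesssim\kappa/r^2,\qquad r^2t^2\le u\kappa\lesssim\kappa\eta r.$$

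If $t\le1$, the first estimate gives $S^4\lesssim\kappa$. If $t>1$, we multiply $S\lesssim\sqrt\kappa/r$ by $S^2\lesssim\kappa\eta r$ to obtain

$$\min\{S,1/\eta\}^4\le S^3/\eta\lesssim\kappa^{3/2}.$$

Thus $\Lambda\lesssim\kappa^{2/3}$ for $\lambda>0$, and $\Lambda\lesssim\kappa^{3/4}$ for $\lambda=0$. Lemma 3 gives the upper bounds.

*Part 2: the lower bounds.* We use Lemma 6 with $j=1$ and equality in (20).

For $\lambda>0$, fix a small $r>0$ with $G<0$ and $\chi\ne0$. Take

$$s=-G/p,\qquad u=1/t,\qquad t\to\infty.$$

Then $\sigma=0$, $a\to-1/G$, and $\xi\asymp1/t$. Formulas (10), (11), and (21) give $\|g^+\|\lesssim1/t$ and $|\hat g^Tg^+|\asymp1/t$, while $\|\hat g\|\asymp1$. So (22) holds for large $t$, and

$$\Lambda\gtrsim S^2\asymp t^2,\qquad \bar\kappa\asymp t^3.$$

For $\lambda=0$, take

$$t=r^2,\qquad u=r^{-2},\qquad s=(1+r^{-3})/p,\qquad r\to\infty.$$

Then $\sigma=r^{-3}$, $a\to1$, and $\xi\asymp r^{-2}$. By (10), $\gamma_*=O(r^{-3})$ and $\gamma_0=O(r^{-2})$, so $\|g^+\|\lesssim r^{-2}$. By (11), $|\hat g^Tg^+|\asymp r^{-1}$, while $\|\hat g\|\asymp r$. So (22) holds for large $r$, and

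$$\Lambda\gtrsim S^2\asymp r^6,\qquad \bar\kappa\asymp r^8.$$

For every large $\kappa$, we thus have problems with spectrum in $[2,\kappa]$ and $\Lambda\gtrsim\kappa^{2/3}$ or $\Lambda\gtrsim\kappa^{3/4}$, respectively. Lemma 4 gives the lower bounds, and its last assertion covers bounded $\kappa$. □

### 3.3. Discussion

Theorems 7 and 8, together with (5), give the table in Section 1. On a quadratic, the Wolfe conditions with the constants $0.1$ and $0.5$ used in [3] accept exactly the steps with $-0.5\le\delta\le0.8$. For the value $\mu=2$ used there, every nonzero $\delta$ in this range satisfies (A2). For such $\delta$, every step of our slow runs is therefore admissible for the BZA method.

The damping term has a provable benefit. After a short step, BZA has a smaller order than both TTHS and TTPRP. After a long step, however, it has the order $\kappa$ of steepest descent, and TTPRP is better.

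The absolute value in (3) causes this asymmetry. The signed denominator $d_{k-1}^Ty_{k-1}-2g_k^Td_{k-1}$ has $\lambda=1$ and satisfies (A2) whenever $0<|\delta|<1$. It attains the orders $\kappa^{1/2}$ and $\kappa^{5/6}$ for errors of either sign. By Theorem 8, no fixed denominator of the form (4) satisfying (A2) improves on these orders.

The lower bounds concern the limit of high accuracy, and the dimension of the examples grows with the number of iterations. The upper bounds concern a single inexact search in exact arithmetic. We make no claim about upper bounds under repeated errors or for nonquadratic functions, and we do not treat truncated or restarted variants.

## 4. Conclusion

We have found the worst-case order of the three-term methods (2) and (4) on strictly convex quadratics when one line search has a fixed relative error satisfying (A2). For the BZA denominator and a short step, the order changes exactly at $\mu=1$. Above this threshold, the $\sqrt\kappa$ order of linear CG survives a short first step. No fixed $\mu$ does better than $\kappa^{5/6}$ when the short step may come later, or better than $\kappa$ when the step is long.
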